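# Exact Exponents of the Accuracy–Robustness Trade-off under Sudden Changes of the Sensor Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far nonlinear and adaptive estimators can improve the accuracy–robustness trade-off that Al Makdah, Katewa, and Pasqualetti proved for constant-gain filters. We consider a linear Gaussian system with measurement covariance $R+\theta(t)I$, where $\theta(t)\in[0,\gamma]$ is an unknown deterministic sequence, and we compare the nominal and worst-case instantaneous mean squared errors at large times. We assume invertible dynamics, standard Riccati conditions, and distinct nominal and minimax Kalman gains. We find the exact exponents at both ends of the Pareto frontier over all causal estimators. For linear estimators, giving up $\epsilon$ in one criterion gains order $\sqrt\epsilon$ in the other. The optimal gains are instead $\epsilon^{a+o(1)}$ and $\epsilon^{b+o(1)}$, where $a,b<1/2$ are explicit in terms of Rényi divergence rates and the poles of the two Kalman filters. The nominal error of the minimax filter can be reduced at no worst-case cost if and only if a Kullback–Leibler rate exceeds the filter's forgetting rate. For a slow random walk, this reduction can be by an arbitrarily large factor.

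## I. Introduction

The noise of a perception-based sensor depends on its environment. Rain, glare, or an unfamiliar scene can raise it far above the level seen in training. Al Makdah, Katewa, and Pasqualetti [1] showed that a constant-gain filter can be made less sensitive to such changes only by increasing its nominal error. They also identified the Pareto-optimal gains, which are Kalman gains for an inflated noise covariance.

A constant-gain filter, however, never checks whether the noise has changed. An adaptive estimator can learn an unknown constant covariance [2], so the trade-off could be an artifact of the filter class. In this paper we allow every causal estimator, and we let the noise level change at any time. A trade-off remains, and it is governed by two competing rates. After a change, the error of a Kalman filter approaches its new value exponentially fast. Meanwhile, the probability of overlooking the change decays exponentially. We show that these rates determine both ends of the frontier.

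**Related work.** The closest work is [1]. Quantitative trade-offs for additive adversarial perturbations appear in [3], [4]. Those bounds concern linear estimators and controllers, and the experiments in [3] show no benefit from nonlinear estimators. Minimax filtering with uncertain covariances is classical [5], [6], and linear policies remain minimax for Wasserstein ambiguity sets [7]. These results give the best worst-case error, but not the best nominal error compatible with it. Optimizing one risk under a constraint on the worst risk goes back to Hodges and Lehmann [8]; see [9] for a normal mean and [10] for linear state estimators. To our knowledge, the exponents over all estimators have not been determined before.

Our upper bounds adapt the constrained risk inequality of Brown and Low [11]. Our estimators use likelihood ratio tests, tuned along Hoeffding's error exponent curve [12], and the CUSUM statistic [13]. The role of the Kullback–Leibler divergence in change detection is due to Lorden [14].

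**Paper contributions.** We make three contributions, for the model and assumptions of Section II. First, we give matching exponents at both ends of the frontier over all causal estimators. Second, we decide which filters of [1] remain Pareto optimal. The nominal filter always does, the intermediate filters never do, and the minimax filter does exactly when detection is no faster than forgetting. Third, for a random walk with small increment variance $q$, $R=1$, and $\gamma\ge5$, we show that the nominal price of exact minimaxity is $e^{-\Theta(1/\sqrt q)}$, against $\Theta(\sqrt q)$ for linear estimators. Under an additional condition, the exponents also apply in closed loop.

**Paper's organization.** Section II defines the problem. Section III proves the main results. Section IV treats tracking and control, and Section V lists what remains open.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $1_{\mathcal A}$ for an indicator, and $r_+=\max\{r,0\}$. Matrix inequalities are in the semidefinite order. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants. These may depend on the system, on $\gamma$, and on fixed parameters $\alpha,s,\sigma,\delta$, but not on $t,j,k,\theta,\epsilon$. A term $o_t$ vanishes as $t\to\infty$, uniformly in $\theta$.

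## II. Problem setup and preliminary notions

Consider the system
$$x(t+1)=Ax(t)+w(t),\qquad y(t)=Cx(t)+v(t),\qquad t\ge0,\tag{1}$$
with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^m$. The initial state and all noise vectors are independent, with
$$w(t)\sim\mathcal N(0,Q),\qquad v(t)\sim\mathcal N(0,R+\theta(t)I),\qquad R>0.$$
The sequence $\theta$ is deterministic and unknown, with values in $[0,\gamma]$. The nominal case is $\theta\equiv0$.

An *estimator* $f$ is any sequence of measurable functions $f_t$ of $Y=(y(0),\dots,y(t))$. Let $\mathcal E_t(f,\theta)=\mathbb E_\theta\|x(t)-f_t\|^2$, and define the nominal and worst-case errors
$$\mathcal P(f)=\limsup_{t\to\infty}\mathcal E_t(f,0),\qquad \mathcal W(f)=\limsup_{t\to\infty}\,\sup_\theta\mathcal E_t(f,\theta).$$

For $\sigma\ge0$, let $X_\sigma$ be the steady-state Kalman prediction covariance for measurement covariance $R+\sigma I$. Set
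$$\Omega_\sigma=CX_\sigma C^{\mathsf T}+R+\sigma I,\qquad K_\sigma=X_\sigma C^{\mathsf T}\Omega_\sigma^{-1},\qquad A_\sigma=(I-K_\sigma C)A.$$
The corresponding filter is $\hat x_\sigma(t)=\sum_{j=0}^tH_j^\sigma y(t-j)$, where $H_j^\sigma=A_\sigma^jK_\sigma$. Throughout, we assume:

- **(A1)** $(A,C)$ is detectable, $(A,Q^{1/2})$ is stabilizable, and $x(0)\sim\mathcal N(0,X_0)$.
- **(A2)** $A$ is invertible and $K_0\ne K_\gamma$.

Stability of $A$ is not required. The filter $\hat x_0$ is the nominal conditional mean, so it minimizes $\mathcal P$. The filter $\hat x_\gamma$ minimizes $\mathcal W$ (see Lemma III.3). We study what can be gained by leaving these two extremes:
$$\mathcal G_0(\epsilon)=\mathcal W(\hat x_0)-\inf\{\mathcal W(f):\ \mathcal P(f)\le\mathcal P(\hat x_0)+\epsilon\},$$
$$\mathcal G_\gamma(\epsilon)=\mathcal P(\hat x_\gamma)-\inf\{\mathcal P(f):\ \mathcal W(f)\le\mathcal W(\hat x_\gamma)+\epsilon\}.$$

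**Remark 1 (Relation to sensitivity).** For a stabilizing constant gain $K$, we have $\mathcal W=\mathcal P+\gamma\mathcal S$, where $\mathcal S=\sum_j\|(A-KCA)^jK\|^2$ is the sensitivity of [1]. Thus $\mathcal W$ equals the worst-case performance in [1, Remark 2], and time variation of $\theta$ changes nothing for these filters. The gain $K_\sigma$ is the optimal gain of [1] with multiplier $\lambda=1/\sigma$. $\square$

We now define the two rates. If one gain $K_\sigma$ vanished, then $X_\sigma C^{\mathsf T}=0$, and $X_\sigma$ would be the stabilizing Riccati solution at every noise level. This contradicts (A2). Further, $A_\sigma$ is invertible, because $I-K_\sigma C=(I+X_\sigma C^{\mathsf T}(R+\sigma I)^{-1}C)^{-1}$. Hence the spectral radius $\rho_\sigma$ of $A_\sigma$ on the reachable subspace of $(A_\sigma,K_\sigma)$ lies in $(0,1)$.

The *forgetting rate* is $h_\sigma=-2\log\rho_\sigma$. For each $\delta>0$,
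$$e^{-j(h_\sigma+\delta)}\lesssim\|H_j^\sigma\|^2\lesssim(j+1)^{2n}e^{-jh_\sigma}.\tag{2}$$
The upper bound follows from the Jordan form. The lower bound follows from $\rho_\sigma^j\lesssim\|A_\sigma^j[K_\sigma\ \cdots\ A_\sigma^{n-1}K_\sigma]\|\lesssim\|H_j^\sigma\|$.

The normalized nominal innovations are $\nu(t)=\sum_{j=0}^tN_jy(t-j)$, where $N_0=\Omega_0^{-1/2}$ and $N_j=-\Omega_0^{-1/2}CAH^0_{j-1}$ for $j\ge1$. Let
$$N(\omega)=\sum_{j\ge0}N_je^{-\mathrm ij\omega},\qquad \Psi(\omega)=N(\omega)^*N(\omega),\qquad \bar\mu=\max_\omega\lambda_{\max}(\Psi(\omega)).$$
For $r>-1/\bar\mu$, $\sigma>0$, and $\alpha<1+1/(\sigma\bar\mu)$, define
$$F(r)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\det(I+r\Psi(\omega))\,d\omega,\qquad \Lambda_\sigma(\alpha)=\frac{(1-\alpha)F(\sigma)-F((1-\alpha)\sigma)}2.\tag{3}$$
By spectral factorization [15], $\Psi^{-1}=R+C(e^{\mathrm i\omega}I-A)^{-1}Q(e^{\mathrm i\omega}I-A)^{-*}C^{\mathsf T}$ wherever this expression is defined. Also, $F(r)=\log(\det\Omega_r/\det\Omega_0)$ for $r\ge0$.

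We write $\Lambda=\Lambda_\gamma$. Lemma III.5 shows that $\Lambda(\alpha)/(\alpha-1)$ is the Rényi divergence rate of the noisiest output process from the nominal one. The *detection rate* is the Kullback–Leibler rate in the opposite direction,
$$D=-\Lambda'(0)=\tfrac12\big(F(\gamma)-\gamma F'(\gamma)\big).$$
Each $\Lambda_\sigma$ is smooth and strictly convex, and vanishes at $0$ and $1$. Its derivative diverges at the right end of its domain. Indeed, $\lambda_{\max}(\Psi(\omega))$ is Lipschitz, so $1/(\bar\mu-\lambda_{\max}(\Psi(\omega)))$ is not integrable.

## III. Accuracy vs robustness trade-off in nonlinear estimation algorithms

Our main result is the following.

**Theorem III.1 (Exponents of the trade-off).** Under (A1) and (A2),
$$\lim_{\epsilon\downarrow0}\frac{\log\mathcal G_0(\epsilon)}{\log\epsilon}=a\triangleq\max_{\substack{0\le s\le1\\ s\gamma\bar\mu<1}}\ \frac{s}{1+s+\Lambda(1+s)/h_0},\tag{4}$$
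$$\lim_{\epsilon\downarrow0}\frac{\log\mathcal G_\gamma(\epsilon)}{\log\epsilon}=b\triangleq\max_{0\le s\le1}\ \frac{s-\Lambda(-s)/h_\gamma}{1+s}.\tag{5}$$
Moreover, $0<a<1/2$ and $0\le b<1/2$, with $b>0$ if and only if $D<h_\gamma$.

Both exponents equal $1/2$ for linear estimators (Remark 2). Nonlinear estimators therefore gain more by an unbounded factor as $\epsilon\to0$, and Theorem III.1 gives the limit of this improvement. The next result compares them with the individual filters of [1].

**Theorem III.2 (Pareto optimality of the linear filters).** Under (A1) and (A2):

1. $\mathcal G_0(0)=0$.
2. For $0<\sigma<\gamma$, some estimator has both smaller $\mathcal P$ and smaller $\mathcal W$ than $\hat x_\sigma$.
3. An estimator with $\mathcal W(f)=\mathcal W(\hat x_\gamma)$ and $\mathcal P(f)<\mathcal P(\hat x_\gamma)$ exists if and only if $D>h_\gamma$.

The proofs use four lemmas. Fix $t$, write $\theta_j=\theta(t-j)$, and define
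$$z=\hat x_\gamma(t)-\hat x_0(t),\qquad \xi=\mathbb E_\theta[x(t)\mid Y]-\hat x_\gamma(t),\qquad d_\sigma(\theta)=\sum_{j=0}^t(\gamma-\theta_j)\|H_j^\sigma\|^2.$$
Both $z$ and $\xi$ are linear in $Y$. The covariance $V_\theta$ of $Y$ is increasing in $\theta$, and $V_0\le V_\theta\le(1+\gamma/r_0)V_0$, where $r_0=\lambda_{\min}(R)$.

We call a centered Gaussian law of $Y$ *regular* if its covariance lies between two fixed positive multiples of $V_0$. The second moments of a linear function of $Y$ are comparable under all regular laws.

**Lemma III.3 (Errors of the linear filters).** We have
$$\mathcal E_t(\hat x_\sigma,\theta)=\mathcal W(\hat x_\sigma)-d_\sigma(\theta)+o_t,\qquad \mathbb E_\theta\|\xi\|^2\lesssim d_\gamma(\theta)+o_t.\tag{6}$$
Further, $\mathbb E\|z\|^2\asymp1$ under regular laws, and $\hat x_\gamma$ minimizes $\mathcal W$.

*Proof.* The coefficient of $v(t-j)$ in $x(t)-\hat x_\sigma(t)$ is $-H_j^\sigma$, and $A_\sigma$ is stable. This gives the first identity.

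Let $e=x(t)-\hat x_\gamma(t)$. Take any scalar $\psi=\sum_jc_j^{\mathsf T}y(t-j)$, and let $p^{\mathsf T}x(0)$ be the contribution of the initial state to $\psi$. Then
$$\mathbb E_\theta\psi^2\ge p^{\mathsf T}X_0p+r_0\sum_j\|c_j\|^2.$$
If $\theta\equiv\gamma$ and $x(0)$ had covariance $X_\gamma$, then $e$ would be orthogonal to $\psi$. Subtracting this relation gives
$$\mathbb E_\theta[e\psi]=\sum_j(\gamma-\theta_j)H_j^\gamma c_j-A_\gamma^t(I-K_\gamma C)(X_\gamma-X_0)p.$$
Monotonicity and homogeneity of the Riccati solution in $(Q,R)$ give $0\le X_\gamma-X_0\le(\gamma/r_0)X_0$. By Cauchy–Schwarz,
$$\|\mathbb E_\theta[e\psi]\|^2\lesssim(d_\gamma(\theta)+o_t)\,\mathbb E_\theta\psi^2.$$
Since $\xi=\mathbb E_\theta[e\mid Y]$, taking $\psi$ to be each coordinate of $\xi$ proves (6). With $\theta\equiv\gamma$, it follows that the conditional mean has error $\mathcal W(\hat x_\gamma)+o_t$. Hence $\hat x_\gamma$ is minimax.

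Finally, $\mathbb E_0\|z\|^2$ is bounded because both filters have bounded error. The term in $v(t)$ alone contributes at least $r_0\|K_\gamma-K_0\|^2$. ∎

**Lemma III.4 (Standard Gaussian inequalities).** Let $Y$ be centered Gaussian, $\zeta$ a linear function of $Y$, and $\mathcal C$ a closed, symmetric, convex set.

- **(i)** $\mathbb P(\mathcal C)$ does not increase when the covariance of $Y$ increases.
- **(ii)** $\mathbb E[1_{\mathcal C}\|\zeta\|^2]\le\mathbb P(\mathcal C)\,\mathbb E\|\zeta\|^2$. The reverse inequality holds for the complement of $\mathcal C$.
- **(iii)** If $\mathbb P(\mathcal A)=p>0$, then $\mathbb E[1_{\mathcal A}\|\zeta\|^2]\le4p\log(2/p)\,\mathbb E\|\zeta\|^2$.
- **(iv)** $\mathbb P(\|\zeta\|^2\ge\frac12\mathbb E\|\zeta\|^2)\ge1/12$.

*Proof.* Statement (i) is Anderson's inequality [16]. For (ii), integrate over $r$ the Khatri–Šidák inequality $\mathbb P(\mathcal C\cap\{\zeta_i^2>r\})\le\mathbb P(\mathcal C)\mathbb P(\zeta_i^2>r)$ [17]. For (iii), apply Jensen's inequality conditionally on $\mathcal A$, using $\mathbb E\exp(\|\zeta\|^2/(4\mathbb E\|\zeta\|^2))\le\sqrt2$. Statement (iv) is the Paley–Zygmund inequality with $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$. ∎

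A *burst* of level $\sigma\in(0,\gamma]$ and length $k\le t+1$ is the sequence with $\theta_j=\sigma$ for $j<k$ and $\theta_j=0$ otherwise. Let $\mathbb P_{\sigma,k}$ be the resulting law of $Y$, let $V_{\sigma,k}$ be its covariance, and let $Z_k=d\mathbb P_{\sigma,k}/d\mathbb P_0$.

**Lemma III.5 (Likelihood ratio of a burst).** The sublevel sets of $Z_k$ are symmetric and convex. For $\alpha<1+1/(\sigma\bar\mu)$,
$$\mathbb E_0Z_k^\alpha\asymp e^{k\Lambda_\sigma(\alpha)}.\tag{7}$$
The tilted law $d\mathbb T_{\alpha,k}=Z_k^\alpha\,d\mathbb P_0/\mathbb E_0Z_k^\alpha$ is regular. For every $\delta>0$ there is $c>0$ such that, uniformly in $M\ge0$,
$$\mathbb T_{\alpha,k}\big(|\log Z_k-k\Lambda_\sigma'(\alpha)|\ge k\delta+M\big)\lesssim e^{-c(k+M)}.\tag{8}$$

*Proof.* The innovations are an invertible linear function of $Y$, and they are standard Gaussian under $\mathbb P_0$. The burst adds independent noise to the last $k$ of them. Their covariance becomes $I+\sigma T_kT_k^{\mathsf T}$, where $T_k=\sum_jS^j\otimes N_j$ and $S$ is the $k\times k$ lower shift.

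The eigenvalues $\mu_i$ of $T_kT_k^{\mathsf T}$ lie in $[0,\bar\mu]$, because $T_k$ is a compression of the convolution with $(N_j)$. In orthonormal eigenvector coordinates $\chi_i$,
$$\log Z_k=\frac12\sum_{i=1}^{mk}\Big[\frac{\sigma\mu_i}{1+\sigma\mu_i}\chi_i^2-\log(1+\sigma\mu_i)\Big].\tag{9}$$
This proves the claim on sublevel sets, and gives
$$\mathbb E_0Z_k^\alpha=\prod_i(1+\sigma\mu_i)^{(1-\alpha)/2}\big(1+(1-\alpha)\sigma\mu_i\big)^{-1/2}.\tag{10}$$
Under $\mathbb T_{\alpha,k}$ the variance of $\chi_i$ is $(1+\sigma\mu_i)/(1+(1-\alpha)\sigma\mu_i)$, so this law is regular.

We next use the usual circulant approximation. Replacing $S$ by the cyclic shift changes $S^j$ by at most $j$ in nuclear norm. It therefore changes $T_k$ by $O(\sum_jj\|N_j\|)=O(1)$. The resulting matrix has the singular values of $N(2\pi l/k)$, $0\le l<k$. By Mirsky's inequality [18], the $\ell^1$ distance between the two ordered lists of singular values is at most this nuclear norm. A Riemann sum estimate then gives, for every Lipschitz $\phi$ on $[0,\bar\mu]$,
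$$\sum_i\phi(\mu_i)=\frac k{2\pi}\int_{-\pi}^\pi\operatorname{Tr}\phi(\Psi(\omega))\,d\omega+O(1).\tag{11}$$
Equations (10) and (11) imply (7).

Finally, choose $\lambda>0$ so small that $\Lambda_\sigma(\alpha\pm\lambda)-\Lambda_\sigma(\alpha)\mp\lambda\Lambda_\sigma'(\alpha)\le\lambda\delta/2$. Markov's inequality for $Z_k^{\pm\lambda}$ and (7) give (8). ∎

**Lemma III.6 (Constrained improvement).** Let $Z=d\mathbb P'/d\mathbb P$ and $0<s\le1$. For random vectors $g$ and $\zeta$, whenever the moments on the right are finite,
$$\mathbb E'\big[2g^{\mathsf T}\zeta-\|g\|^2\big]\le2\big(\mathbb E\|g\|^2\big)^{\frac s{1+s}}\big(\mathbb E[Z^{1+s}\|\zeta\|^2]\big)^{\frac1{1+s}}.$$

*Proof.* The integrand on the left is at most
$$\min\{2\|g\|\|\zeta\|,\|\zeta\|^2\}\le2\|g\|^{2s/(1+s)}\|\zeta\|^{2/(1+s)}.$$
Multiply by $Z$ and apply Hölder's inequality under $\mathbb P$. ∎

*Proof of Theorem III.1.* Let $a(s)$ and $b(s)$ be the expressions maximized in (4) and (5). The stated ranges follow because $\Lambda>0$ outside $[0,1]$, and because $\Lambda(-s)/s$ decreases to $D$ as $s\downarrow0$.

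For a burst of level $\gamma$ and length $k\ge1$, (2) gives
$$d_\sigma(\theta)\le\Delta_\sigma(k)\triangleq\gamma\sum_{j\ge k}\|H_j^\sigma\|^2\lesssim k^{2n}e^{-kh_\sigma}.$$

*Upper bound on $\mathcal G_0$:* Let $\mathcal P(f)\le\mathcal P(\hat x_0)+\epsilon$ and $g=f_t-\hat x_0(t)$. Since $\hat x_0$ is the nominal conditional mean, $\mathbb E_0\|g\|^2\le\epsilon+o_t$.

Under a burst of level $\gamma$, the estimator improves on $\hat x_0$ by $\mathbb E_{\gamma,k}[2g^{\mathsf T}\zeta-\|g\|^2]$, where $\zeta=z+\xi$. For any $s>0$ allowed in (4), Lemmas III.3 and III.6 give
$$\mathcal G_0(\epsilon)\le\Delta_0(k)+2\epsilon^{\frac s{1+s}}\limsup_t\big(\mathbb E_0[Z_k^{1+s}\|\zeta\|^2]\big)^{\frac1{1+s}}.\tag{12}$$
The second moment of $\zeta$ under the burst is at most the error of $\hat x_0$. By regularity of the tilted law, the expectation in (12) is therefore $\lesssim e^{k\Lambda(1+s)}$. Choosing
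$$k=\Big\lceil\frac{s\log(1/\epsilon)}{(1+s)h_0+\Lambda(1+s)}\Big\rceil$$
yields $\mathcal G_0(\epsilon)\lesssim\epsilon^{a(s)}\log^{2n}(1/\epsilon)$ for small $\epsilon$.

*Upper bound on $\mathcal G_\gamma$:* Let $\mathcal W(f)\le\mathcal W(\hat x_\gamma)+\epsilon$ and $g=f_t-\hat x_\gamma(t)$. Under a burst of level $\gamma$, the error of $f$ exceeds that of $\hat x_\gamma$ by
$$\mathbb E_{\gamma,k}[\|g\|^2-2g^{\mathsf T}\xi]\ge\tfrac12\mathbb E_{\gamma,k}\|g\|^2-2\mathbb E_{\gamma,k}\|\xi\|^2.$$
This excess is at most $\epsilon+\Delta_\gamma(k)+o_t$. By (6),
$$\limsup_t\mathbb E_0[Z_k\|g\|^2]\lesssim\epsilon+k^{2n}e^{-kh_\gamma}.\tag{13}$$
The nominal improvement is $\mathbb E_0[-2g^{\mathsf T}z-\|g\|^2]$. Apply Lemma III.6 with $\mathbb P=\mathbb P_{\gamma,k}$, $\mathbb P'=\mathbb P_0$, and $\zeta=-z$. The last expectation in that lemma is $\mathbb E_0[Z_k^{-s}\|z\|^2]\lesssim e^{k\Lambda(-s)}$.

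Taking $k=\lceil\log(1/\epsilon)/h_\gamma\rceil$ gives $\mathcal G_\gamma(\epsilon)\lesssim\epsilon^{b(s)}\log^{n}(1/\epsilon)$ for $0<s\le1$. For $s=0$ this bound is trivial.

*Lower bound on $\mathcal G_0$:* The function $s\Lambda'(1+s)-\Lambda(1+s)=\int_0^sr\Lambda''(1+r)\,dr$ increases from $0$ to $\infty$ on $[0,1/(\gamma\bar\mu))$. Let $s_*$ be the smaller of $1$ and the point where it equals $h_0$. Fix $0<s<s_*$ and a small $\delta>0$. Take $\sigma<\gamma$ close enough to $\gamma$ that
$$\ell=\Lambda_\sigma'(1+s),\qquad U=s\ell-\Lambda_\sigma(1+s)$$
satisfy $U<h_0$. For large $k$ and $t\ge k$, use the likelihood ratio of level $\sigma$ to define
$$\mathcal A=\{\log Z_k>k(\ell-\delta)\},\qquad\tau=e^{-k(h_0-U)},\qquad f_t=\hat x_0(t)+\tau1_{\mathcal A}z.$$
By (8), the event $\{|\log Z_k-k\ell|<k\delta\}\subset\mathcal A$ has probability at least $1/2$ under $\mathbb T_{1+s,k}$. Changing measure on this event gives the two lower bounds below. Markov's inequality for $Z_k^{1+s}$ gives the upper bound:
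$$\mathbb P_{\sigma,k}(\mathcal A)\gtrsim e^{-k(U+\delta)},\qquad e^{-k(U+\ell+2\delta)}\lesssim\mathbb P_0(\mathcal A)\lesssim e^{-k(U+\ell-2\delta)}.\tag{14}$$
By Lemma III.4(iii), the nominal cost of the modification is
$$\tau^2\mathbb E_0[1_{\mathcal A}\|z\|^2]\lesssim k\,e^{-k(2h_0-U+\ell-2\delta)}.\tag{15}$$
For arbitrary $\theta$, since $\tau\le1$,
$$\begin{aligned}\mathcal E_t(f,\theta)-\mathcal E_t(\hat x_0,\theta)&=\mathbb E_\theta\big[1_{\mathcal A}(\tau^2\|z\|^2-2\tau z^{\mathsf T}(z+\xi))\big]\\&\le\tau\,\mathbb E_\theta\big[1_{\mathcal A}(2\|\xi\|^2-\tfrac12\|z\|^2)\big].\end{aligned}\tag{16}$$
We claim that, for some $c>0$ and all large $k$,
$$\sup_\theta\mathcal E_t(f,\theta)\le\mathcal W(\hat x_0)-c\,e^{-k(h_0+\delta)}+o_t.\tag{17}$$

Suppose first that $\theta_j\le\gamma-k^{-2}$ for some $j\le\sqrt k$. Then $d_0(\theta)\gtrsim k^{-2}e^{-(h_0+\delta)\sqrt k}$. The right side of (16) is at most $O(\tau)$, which is exponentially small in $k$. Hence (6) gives the bound in (17).

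Otherwise $d_\gamma(\theta)\lesssim k^{-2}$. By Lemma III.4(i) and (14), $\mathbb P_\theta(\mathcal A)\ge\mathbb P_0(\mathcal A)\ge e^{-O(k)}$. Parts (iii) and (ii) of that lemma give
$$\mathbb E_\theta[1_{\mathcal A}\|\xi\|^2]\lesssim k(k^{-2}+o_t)\,\mathbb P_\theta(\mathcal A),\qquad\mathbb E_\theta[1_{\mathcal A}\|z\|^2]\gtrsim\mathbb P_\theta(\mathcal A).$$
For large $k$, and then large $t$, (16) is thus at most $-c\tau\mathbb P_\theta(\mathcal A)$. Two cases remain.

- If $\theta_j<\sigma$ for some $j<k$, then $d_0(\theta)\gtrsim e^{-k(h_0+\delta)}$.
- If $\theta_j\ge\sigma$ for all $j<k$, then $\tau\mathbb P_\theta(\mathcal A)\ge\tau\mathbb P_{\sigma,k}(\mathcal A)\gtrsim e^{-k(h_0+\delta)}$.

This proves (17). Since $\mathcal G_0$ is nondecreasing, (15) and (17) imply
$$\limsup_{\epsilon\downarrow0}\frac{\log\mathcal G_0(\epsilon)}{\log\epsilon}\le\frac{h_0+\delta}{2h_0-U+\ell-2\delta}.$$
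Let $\delta\downarrow0$, $\sigma\uparrow\gamma$, and then $s\uparrow s_*$. In the limit,
$$s(2h_0-U+\ell)=(1+s)h_0+\Lambda(1+s)-(1-s)(h_0-U).$$
The last term vanishes at $s_*$, so the bound equals $a(s_*)\le a$. With the upper bound on $\mathcal G_0$, this proves (4).

*Lower bound on $\mathcal G_\gamma$:* Fix $s\in[0,1]$, $0<\sigma<\gamma$, and $\delta>0$, and set
$$\ell=-\Lambda_\sigma'(-s),\qquad J=(1+s)\ell-\Lambda_\sigma(-s).$$
We now test all burst lengths at once. With likelihood ratios of level $\sigma$, let
$$\mathcal A_j=\{\log Z_j\le M-j(\ell-\delta)\},\qquad\mathcal A=\bigcap_{j=1}^k\mathcal A_j,$$
$$f_t=\hat x_\gamma(t)-\tau1_{\mathcal A}z,\qquad\tau=\tau_0\,e^{-k(h_\gamma-J+3\delta)_+/2}.\tag{18}$$
The constants $M$ and $\tau_0\in(0,1]$ will not depend on $k$ or $t$.

The precision matrix of $\mathbb T_{-s,k}$ is $(1+s)V_0^{-1}-sV_{\sigma,k}^{-1}$, which is nondecreasing in $k$. By Lemma III.4(i) and (8), for $j\le k$,
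$$\mathbb T_{-s,k}(\mathcal A_j^c)\le\mathbb T_{-s,j}(\mathcal A_j^c)\lesssim e^{-c(j+M)}.$$
By a union bound and (8), we can fix $M$ so that $\mathcal A\cap\{\log Z_k\ge-k(\ell+\delta)-M\}$ has $\mathbb T_{-s,k}$-probability at least $23/24$. By Lemma III.4(iv), we also have $\|z\|^2\gtrsim1$ on a part of this event of probability at least $1/24$. Changing measure on that part shows that the nominal improvement is
$$(2\tau-\tau^2)\,\mathbb E_0[1_{\mathcal A}\|z\|^2]\gtrsim\tau\,e^{-k(J-\ell+s\delta)}.\tag{19}$$

For arbitrary $\theta$, the error of $f$ exceeds that of $\hat x_\gamma$ by $\mathbb E_\theta[1_{\mathcal A}(\tau^2\|z\|^2+2\tau z^{\mathsf T}\xi)]$. Use $2\tau z^{\mathsf T}\xi\le\lambda\|\xi\|^2+\tau^2\|z\|^2/\lambda$ with a small fixed $\lambda$. Then (6) and Lemma III.4(ii) give a constant $c'$ such that
$$\mathcal E_t(f,\theta)\le\mathcal W(\hat x_\gamma)-\tfrac12d_\gamma(\theta)+c'\tau^2\,\mathbb P_\theta(\mathcal A)+o_t.\tag{20}$$
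Here $o_t$ does not depend on $k$.

Let $j\in\{0,\dots,k\}$ be the largest index such that $\theta_i\ge\sigma$ for all $i<j$. For $j\ge1$, Lemma III.4(i) and (7) give
$$\mathbb P_\theta(\mathcal A)\le\mathbb P_{\sigma,j}(\mathcal A_j)=\mathbb E_0[Z_j^{-s}Z_j^{1+s}1_{\mathcal A_j}]\lesssim e^{-j(J-2\delta)}.$$
The final bound also holds for $j=0$. Therefore $\tau^2\mathbb P_\theta(\mathcal A)\lesssim\tau_0^2e^{-j(h_\gamma+\delta)}$.

If $j<k$, then $\theta_j<\sigma$ and $d_\gamma(\theta)\gtrsim e^{-j(h_\gamma+\delta)}$. For small $\tau_0$, the negative term in (20) then absorbs the positive one. If $j=k$, the positive term is at most $e^{-kh_\gamma}$. Hence
$$\sup_\theta\mathcal E_t(f,\theta)\le\mathcal W(\hat x_\gamma)+e^{-kh_\gamma}+o_t.\tag{21}$$
Combine (19) and (21) with the monotonicity of $\mathcal G_\gamma$, and let $\delta\downarrow0$ and $\sigma\uparrow\gamma$. This gives
$$\limsup_{\epsilon\downarrow0}\frac{\log\mathcal G_\gamma(\epsilon)}{\log\epsilon}\le\frac{(h_\gamma-J)_+/2+J-\ell}{h_\gamma}.$$
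At $s=0$ we have $J=\ell=D$, so the right side is zero if $D\ge h_\gamma$. If $D<h_\gamma$, continuity provides an $s$ with $J\le h_\gamma$ and $(1-s)(h_\gamma-J)=0$. The identity
$$(1+s)\Big[\frac{h_\gamma-J}2+J-\ell\Big]=sh_\gamma-\Lambda(-s)+\frac{(1-s)(h_\gamma-J)}2$$
then shows that the right side equals $b(s)\le b$. This proves (5). ∎

*Proof of Theorem III.2.* For statement 1, set $\epsilon=0$ in (12) and let $k\to\infty$.

*Intermediate filters:* The gain $K_\sigma$ is the only stabilizing stationary point of $\mathcal P+\sigma\mathcal S$, since stationarity gives the Riccati equation [1]. If two of these gains coincided, the common gain would be stationary for both $\mathcal P$ and $\mathcal S$, which forces $K_0=K_\gamma$. Thus $\mathcal P(\hat x_\sigma)>\mathcal P(\hat x_0)$ and $\mathcal W(\hat x_\sigma)>\mathcal W(\hat x_\gamma)$ for $0<\sigma<\gamma$.

Use bursts of level $\gamma/2$. Let $\tilde f$ equal $\hat x_\gamma$ when $Z_k>1$ and $\hat x_0$ otherwise. Both error probabilities of this test are at most $\mathbb E_0Z_k^{1/2}$, which tends to zero with $k$. By Lemma III.4(i) and Cauchy–Schwarz, we can fix $k$ and $c>0$ such that $\mathcal P(\tilde f)<\mathcal P(\hat x_\sigma)$ and
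$$\mathcal E_t(\tilde f,\theta)\le\mathcal W(\hat x_\sigma)-c+o_t\quad\text{whenever }\min_{j<k}\theta_j\ge\gamma/2.$$
For all other $\theta$, $d_\sigma(\theta)$ is bounded away from zero and the error of $\tilde f$ is bounded. By convexity of the error, $(1-\tau)\hat x_\sigma+\tau\tilde f$ satisfies statement 2 for small $\tau>0$.

*The case $D>h_\gamma$:* In (18), take $s=0$ and choose $\sigma,\delta$ so that $J>h_\gamma+3\delta$. Then $\tau=\tau_0$. Use $k=t+1$ at time $t$. By (21), $\mathcal W(f)=\mathcal W(\hat x_\gamma)$. By (19), the nominal improvement is bounded away from zero.

*The case $D\le h_\gamma$:* Use bursts of level $\gamma$. Each $Z_k$ is a fixed function of $\nu(t),\dots,\nu(t-k+1)$. We may therefore realize the nominal joint law of the $Z_k$ on one infinite i.i.d. Gaussian sequence, independently of $t$.

By (9) and (11), $\log Z_k$ has mean $-kD+O(1)$ and variance $\asymp k$. The coefficients in (9) are bounded, so the central limit theorem applies. Consequently the event
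$$\limsup_k\frac{\log Z_k+kD}{\sqrt k}\ge1\tag{22}$$
has positive probability.

The matrix of the quadratic form in (9) has spectral norm at most one. Setting finitely many innovations to zero therefore changes $\log Z_k$ by a bounded term, plus finitely many products of a fixed variable and a Gaussian of variance at most one. By Borel–Cantelli, this change is almost surely $O(\sqrt{\log k})$. Kolmogorov's zero–one law now shows that (22) holds almost surely. Since $D\le h_\gamma$,
$$\Xi_l\triangleq\sum_{k=1}^lk^{-2n-2}e^{kh_\gamma}Z_k\longrightarrow\infty\quad\text{almost surely as }l\to\infty.$$

Let $f$ be minimax and $g=f_t-\hat x_\gamma(t)$. By (13), $\limsup_t\mathbb E_0[\Xi_l\|g\|^2]\lesssim1$ uniformly in $l$. Bound $-2g^{\mathsf T}z-\|g\|^2$ by $2\|g\|\|z\|$ on $\{\Xi_l\ge\lambda\}$, and by $\|z\|^2$ elsewhere. Cauchy–Schwarz gives
$$\mathcal P(\hat x_\gamma)-\mathcal P(f)\lesssim\lambda^{-1/2}+\mathbb P_0(\Xi_l<\lambda)^{1/2}.$$
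Letting $l\to\infty$ and then $\lambda\to\infty$ completes the proof. ∎

**Remark 2 (Linear estimators).** If $f$ is linear, even with time-varying coefficients and unbounded memory, then the deviations $g$ above are linear. Their second moments are $O(\epsilon)+o_t$ under every regular law. By Cauchy–Schwarz, both gains are $O(\sqrt\epsilon)$. The estimators $\hat x_0+\tau z$ and $\hat x_\gamma-\tau z$, with $\tau\asymp\sqrt\epsilon$, attain this order, by convexity and by (20) with $\mathcal A$ the whole space. The case $\epsilon=0$ shows that all linear minimax estimators have nominal error $\mathcal P(\hat x_\gamma)$. $\square$

**Remark 3 (Matrix-valued perturbations).** Allowing arbitrary covariances between $R$ and $R+\gamma I$ can only increase $\mathcal W(f)$, and it leaves $\mathcal W(\hat x_\sigma)$ unchanged. Our upper bounds on the gains therefore remain valid. The constructions are proved only for covariances $R+\theta(t)I$, which is the general case when $m=1$. $\square$

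**Example 1 (Exponents for a scalar system).** Let $A=C=Q=1$ and $R=2$. Then $K_0=1/2$, $h_0=2\log2$, and $F(r)=2\log\big((1+\sqrt{9+4r})/4\big)$.

For $\gamma=4$ we have $K_\gamma=1/3$, and (4) and (5) give $a\approx0.27$ and $b\approx0.38$. For $\gamma=10$ we have $D\approx0.336<h_\gamma\approx0.575$, so no minimax estimator has smaller nominal error than $\hat x_\gamma$. For $\gamma=18$ we have $D\approx0.516>h_\gamma\approx0.446$, so such an estimator exists. $\square$

## IV. Accuracy versus robustness trade-off in tracking and control

We first revisit the vehicle of [1]. It consists of two double integrators with unit sampling time, position measurements, $Q=0.1I_4$, and $R=0.1I_2$. Its non-nominal covariance is $2.5I_2$, so $\gamma=2.4$.

With $p=0.1/(0.1+\sigma)$, spectral factorization gives
$$\rho_\sigma+\rho_\sigma^{-1}=\tfrac12\big(\sqrt p+\sqrt{16+5p}\big),\qquad\Omega_\sigma=(0.1+\sigma)\rho_\sigma^{-2}I_2.$$
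Thus $h_\gamma\approx0.668$ and $F(\gamma)\approx4.323$. Since $\Psi\le R^{-1}$, we have $\gamma F'(\gamma)\le1.92$, and hence $D>1.2>h_\gamma$. By Theorem III.2, a nonlinear state estimator for this vehicle has the same worst-case error as the minimax linear filter and a strictly smaller nominal error.

The next result shows how large such an improvement can be.

**Theorem IV.1 (Price of minimaxity for a slow target).** Let $A=C=R=1$ and $Q=q>0$, and fix $\gamma\ge5$. There are $c_1,c_2>0$, depending only on $\gamma$, such that for all small $q$,
$$e^{-c_1/\sqrt q}\le\inf\{\mathcal P(f):\mathcal W(f)=\mathcal W(\hat x_\gamma)\}-\mathcal P(\hat x_0)\le e^{-c_2/\sqrt q}.$$
As $q\to0$, $\mathcal P(\hat x_0)\sim\sqrt q$, whereas linear minimax estimators have $\mathcal P\sim\frac{2+\gamma}{2\sqrt{1+\gamma}}\sqrt q$.

*Proof.* In this proof constants depend only on $\gamma$, and $o_t$ is taken at fixed $q$. Let $\beta=\sqrt q$ and $\kappa=\sqrt{1+\gamma}$. The Riccati equation reads $(1+\sigma)K_\sigma^2=q(1-K_\sigma)$, so $K_\sigma\le\beta$ and $K_\sigma\sim\beta/\sqrt{1+\sigma}$.

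A gain $K$ has steady-state error $((1-K)^2q+K^2r)/(K(2-K))$ under measurement variance $r$. Hence
$$\mathcal P(\hat x_0)\sim\beta,\quad\mathcal P(\hat x_\gamma)\sim\frac{\kappa+\kappa^{-1}}2\beta,\quad\mathcal W(\hat x_\gamma)\sim\kappa\beta,\quad\mathcal W(\hat x_0)\sim\frac{1+\kappa^2}2\beta.$$
With Remark 2, this proves the claim on linear estimators.

*Construction:* Since $\kappa>1+\sqrt2$, we can fix $\eta\in(0,1)$ such that, for small $q$,
$$\mathcal P(\hat x_0)+\mathcal P(\hat x_\gamma)+12\eta\beta\le\mathcal W(\hat x_\gamma).\tag{23}$$
Let $j_0=\lceil1/\beta\rceil$ and $j_1=\lfloor(t+1)/2\rfloor$. The differences $\psi_i=y(t-2i)-y(t-2i-1)$, $0\le i<j_1$, are independent, with variances $q+2+\theta_{2i}+\theta_{2i+1}$. Define
$$\mathcal A=\Big\{\sum_{i<j}\psi_i^2\le j(q+2+\eta)\ \text{ for all }j_0\le j\le j_1\Big\}.$$
Let $f$ equal $\hat x_0$ on $\mathcal A$ and $\hat x_\gamma$ elsewhere. Chernoff's bound gives $\mathbb P_0(\mathcal A^c)\lesssim e^{-cj_0}$. By Cauchy–Schwarz, the nominal excess $\mathbb E_0[1_{\mathcal A^c}z^2]$ is at most $e^{-c_2/\beta}$ for small $q$ and large $t$.

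It remains to show that $f$ is minimax. Call $j\in[j_0,j_1]$ *heavy* if $\sum_{i<2j}\theta_i\ge2\eta j$.

If no index is heavy, then $\sum_{i<l}\theta_i\le2\eta(j_0+l)$ for $l\le2j_1$. The weights $(H_i^\sigma)^2=K_\sigma^2(1-K_\sigma)^{2i}$ decrease, so summation by parts gives
$$\sum_i\theta_i(H_i^\sigma)^2\le2\eta(j_0K_\sigma^2+K_\sigma)+o_t\le6\eta\beta+o_t.$$
The error of $f$ is at most the sum of the errors of the two filters. By (23), it is at most $\mathcal W(\hat x_\gamma)+o_t$.

Otherwise let $j$ be the largest heavy index. Chernoff's bound gives $\mathbb P_\theta(\mathcal A)\le e^{-cj}$. Applying Cauchy–Schwarz to the error of $\hat x_0$ on $\mathcal A$, we obtain
$$\mathcal E_t(f,\theta)\le\mathcal W(\hat x_\gamma)-d_\gamma(\theta)+O(e^{-cj/2})+o_t.$$
If $j=j_1$, the exponential term is $o_t$. If $j<j_1$, then $j+1$ is not heavy, so $\theta_i<\eta$ for some $i\le2j+1$. This gives $d_\gamma(\theta)\gtrsim\beta^2e^{-12\beta j}$. For small $\beta$, this exceeds the exponential term for every $j\ge1/\beta$. Hence $f$ is minimax.

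*Lower bound:* Use (12) with $s=1/(2\gamma)$. Since $\bar\mu\le1$, (10) gives $\mathbb E_0Z_k^{1+s}\le2^{k/2}$. The tilted covariance is at most $2V_{\gamma,k}$, so the tilted second moment of $\zeta$ is at most $2\mathcal W(\hat x_0)+o_t\le1$. A minimax estimator with nominal excess $\epsilon$ therefore satisfies
$$\mathcal W(\hat x_0)-\mathcal W(\hat x_\gamma)\le\gamma\beta(1-K_0)^{2k}+2^{1+k/2}\epsilon^{s/(1+s)}.$$
The left side is asymptotic to $(\kappa-1)^2\beta/2$. For $k=\lceil c'/\beta\rceil$ with $c'$ large, the first term on the right is at most half of it. Thus $\epsilon\ge e^{-c_1/\beta}$. ∎

Since $\gamma$ can be arbitrarily large, no constant bounds the factor in nominal error that is lost by requiring a minimax estimator to be linear.

Finally, add an input $Bu(t)$ to (1), where $(A,B)$ is stabilizable and $u(t)$ is any measurable function of $y(0),\dots,y(t)$. For weights $W_x,W_u>0$, let $\Pi$ be the stabilizing solution of the control Riccati equation. Set $\Gamma=W_u+B^{\mathsf T}\Pi B$, $L=\Gamma^{-1}B^{\mathsf T}\Pi A$, and $G=\Gamma^{1/2}L$.

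Completing the square expresses the expected quadratic cost as constant and boundary terms, plus the sum of the one-step excess costs
$$\mathbb E_\theta\|\Gamma^{1/2}(u(t)+Lx(t))\|^2.\tag{24}$$

**Corollary IV.2 (Closed-loop trade-off).** Define $\mathcal P$ and $\mathcal W$ using (24), and replace each filter by its certainty-equivalent controller. Assume (A1), (A2), and $GK_0\ne GK_\gamma$. Assume also that, for $\sigma\in\{0,\gamma\}$, every $GH_j^\sigma$ is nonzero and $-j^{-1}\log\|GH_j^\sigma\|^2$ has a finite limit. With these limits as $h_0$ and $h_\gamma$, Theorem III.1 and statements 1 and 3 of Theorem III.2 hold over all causal controllers. The conditions on $G$ hold automatically if $L$ has rank $n$.

*Proof.* Write $x=x^o+x^u$, where $x^o$ obeys (1) and $x^u$ is the response to the inputs. The purified outputs $y-Cx^u$ do not depend on the controller and carry the same information as $y$ (see [7]). Thus controllers correspond to estimators $-\Gamma^{1/2}(u+Lx^u)$ of $Gx^o$, and (24) is the estimation error.

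The hypotheses and the Jordan form give (2) for $GH_j^\sigma$. They also give $\mathbb E_0\|Gz\|^2\asymp1$. These are the only consequences of (A2) used in the proofs of the stated results. Those proofs therefore apply with $z$, $\xi$, and $H_j^\sigma$ multiplied by $G$. ∎

## V. Conclusion and future work

Under (A1) and (A2), the trade-off of [1] persists for all causal estimators when the noise level can change suddenly, but its shape differs from the linear one. At each end, the square-root law is replaced by an exponent that compares the detectability of a noise burst with the forgetting rate of a Kalman filter. At the robust end, some accuracy is free exactly when $D>h_\gamma$.

We have not determined the interior of the frontier or the subpolynomial factors in Theorem III.1. Matching constructions for general matrix-valued perturbations with several sensors also remain open, as does the case of a noise level that depends on the state.
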